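# A SHARP RIGIDITY THEOREM FOR MAPPINGS THAT STAY QUASI-NONEXPANSIVE UNDER EVERY PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the mappings $T$ of a real Hilbert space for which $P_K\circ T$ is quasi-nonexpansive for every closed convex set $K$ on which the Hierarchical Fixed Point Problem (HFPP) is solvable. Suppose that such a mapping moves each point of a ball of radius $r$ by at least $\lambda>0$. If $r\le\lambda$, an explicit positive rescaling makes $I-T$ monotone on the ball. If $r<\lambda$, an explicit nonexpansive mapping has the same hierarchical fixed points as $T$ in the ball, for every $K$. In dimension at least five, both conclusions can fail for every $r>\lambda$. For gradient steps of coercive $C^1$ functions on $\mathbb R^d$ with continuous positive step size, the second conclusion holds on every ball. We also give an application to an inertial method for split problems.

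*Key words and phrases.* Hierarchical fixed point, quasi-nonexpansive mapping, cocoercivity, metric projection, Hilbert space.

2020 *Mathematics Subject Classification.* Primary: 47H09. Secondary: 47H05, 47J20.

## 1. Introduction

Let $U$ be a subset of a real Hilbert space $H$. A mapping $T:U\to H$ with fixed point set $Fix(T)$ is called:

(i) nonexpansive, if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in U$;

(ii) quasi-nonexpansive, if $Fix(T)\ne\emptyset$ and $\|Tx-u\|\le\|x-u\|$ for all $x\in U$, $u\in Fix(T)$.

A mapping $A$ is cocoercive if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for some $\beta>0$ and all $x,y$. It is monotone if this holds with $\beta=0$.

Let $S$ be nonexpansive and $K=Fix(S)$. The Hierarchical Fixed Point Problem (HFPP) of Moudafi and Maingé [11] asks for $u\in K$ such that
$$\langle (I-T)u,y-u\rangle\ge0,\quad\text{for all }y\in K.\tag{1.1}$$
Its solution set is $\Omega(T,K)=Fix(P_K\circ T)$, where $P_K$ is the metric projection. Every nonempty closed convex set occurs as $K$, with $S=P_K$.

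In [11], $T$ is nonexpansive. Alansari et al. [1] and Oyewole and Mewomo [12] coupled the HFPP with split equilibrium problems and allowed $T$ to be quasi-nonexpansive. The analysis in [12, (3.8)–(3.9)], where $I-T$ is also monotone, uses the estimate
$$\|ST_\sigma x-u\|\le\|x-u\|,\qquad T_\sigma=(1-\sigma)T+\sigma I,\tag{1.2}$$
at a solution $u$. Quasi-nonexpansiveness gives (1.2) when $Tu=u$. However, a solution of (1.1) need not be fixed by $T$, and then (1.2) can fail, even for $S=P_K$ (Example 4.1). This raises the following question.

*For which $T$ is $P_K\circ T$ quasi-nonexpansive for every $K$ such that (1.1) is solvable?*

We call these mappings *hereditarily quasi-nonexpansive*. The obvious examples are $T=I-c(I-N)$, where $N$ is nonexpansive and $c$ is any function with values in $(0,1]$. The issue is whether there are others.

Earlier work on the step $P_K(I-A)$ concentrates on sufficient conditions for convergence. These include cocoercivity (Magnanti and Perakis [9], Zhu and Marcotte [14]) and its pseudomonotone analogue, the pseudo-Dunn property of El Farouq [4]. Hadjisavvas [6] studied pseudomonotone operators up to positive rescaling, and rescaling to a monotone map appears in demand theory, see John [7]. For gradients, this is related to Fenchel's problem of making a function convex by an increasing transformation [5, 8]. Our use of an exponential factor is borrowed from that theory, and testing a rescaling around a cycle is a familiar device in demand theory. To our knowledge, the question above has not been considered.

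We answer it by a two-point inequality (Lemma 3.1), from which we derive a local converse to the cocoercivity condition. Let $T$ be hereditarily quasi-nonexpansive, with $\|x-Tx\|\ge\lambda$ on a ball of radius $r$. On that ball, $I-T$ is a positive multiple of a monotone mapping if $r\le\lambda$, and of a cocoercive mapping if $r<\lambda$ (Theorem 3.1). No continuity or monotonicity is assumed. Thus, near a non-fixed point at which $T$ is continuous, the obvious examples are the only ones, up to an arbitrarily small relaxation (Corollary 3.2).

At larger scales there are other examples, and in dimension at least five they appear as soon as $r>\lambda$ (Theorem 3.3). Theorem 3.4 shows that this obstruction is absent for continuous gradient steps of coercive functions on $\mathbb R^d$. Finally, we obtain strong convergence of a method of the type studied in [12] without requiring the solution to be fixed by $T$.

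## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex set, balls $B(x_0,r)$ are closed and $s_+=\max\{s,0\}$. The projection $P_K$ is nonexpansive, and for $y\in K$,
$$y=P_Kx\iff\langle y-x,k-y\rangle\ge0\quad\text{for all }k\in K.\tag{2.1}$$

**Definition 2.1.** A mapping $T:U\to H$ is *hereditarily quasi-nonexpansive* (HQN) on $U$ if
$$\|P_KTx-u\|\le\|x-u\|$$
for every $K\subset H$ and all $x,u\in U$ with $u=P_KTu$. When $U$ is not mentioned, $U=H$.

Taking $K=H$ shows that an HQN mapping with a fixed point is quasi-nonexpansive.

**Definition 2.2.** Mappings $T$ and $N$ are *equivalent* on $U$ if $I-N=c\,(I-T)$ on $U$ for some function $c:U\to(0,\infty)$.

Equivalence holds exactly when $T$ and $N$ have the same hierarchical fixed points in $U$ for every $K$. One direction is clear from (1.1), and the other follows by testing on half-spaces and on $H$.

**Definition 2.3.** A mapping $A$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $Ax_n\to0$ imply $Ax=0$.

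**Lemma 2.1** ([2, 3]).

(i) *The fixed point set of a quasi-nonexpansive mapping $H\to H$ is closed and convex.*

(ii) *If $W:H\to H$ is nonexpansive, then $I-W$ is demiclosed at $0$.*

(iii) *A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.*

**Lemma 2.2** ([13]). *Let $a_n\ge0$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main Result

For a mapping $T$, we write
$$A=I-T,\qquad \nu(x)=\frac{Ax}{\|Ax\|}\quad(Ax\ne0),\qquad R_u=\{u-\mu Au:\mu\ge0\}.$$
Thus $R_u$ is the ray from $u$ through $Tu$, and $R_u=\{u\}$ if $Tu=u$.

**Lemma 3.1.** *$T$ is HQN on $U$ if and only if*
$$\operatorname{dist}(Tx,R_u)\le\|x-u\|,\quad\text{for all }x,u\in U.\tag{3.1}$$
*In that case, $I-cA$ is HQN on $U$ for every function $c:U\to(0,1]$.*

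*Proof.* If $u=P_KTu$, then $P_K$ maps all of $R_u$ to $u$, by (2.1). Hence $\|P_KTx-u\|\le\operatorname{dist}(Tx,R_u)$, and (3.1) is sufficient.

Conversely, given $u\in U$, take $K=\{y:\langle Au,y-u\rangle\ge0\}$, so that $u=P_KTu$. If $Au=0$, then $K=H$ and (3.1) follows. Otherwise, for every $z\in H$,
$$\|P_Kz-u\|^2=\|z-u\|^2-\langle\nu(u),u-z\rangle_+^2=\operatorname{dist}(z,R_u)^2,\tag{3.2}$$
and we take $z=Tx$.

Finally, $\operatorname{dist}(\cdot,R_u)$ is convex and is at most $\|x-u\|$ at $x$. So (3.1) remains true when $Tx$ is replaced by any point of the segment $[x,Tx]$. Since $I-cA$ has the same rays as $T$, the last assertion follows. ☐

**Lemma 3.2.** *Let $T$ be HQN on a convex set $U$, with $\|Ax\|\ge\lambda>0$ on $U$. Then $\nu$ is Lipschitz on $U$. Along any segment $t\mapsto y+tv$ in $U$, wherever the derivative $\nu'$ exists,*
$$2\lambda\langle\nu',v\rangle\ge\lambda^2\|\nu'\|^2-\langle\nu,v\rangle^2.\tag{3.3}$$

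*Proof.* Let $x,u\in U$. Since $x-\lambda\nu(x)\in[x,Tx]$, the preceding proof gives $\mu\ge0$ with
$$\|x-u-\lambda(\nu(x)-\mu\nu(u))\|\le\|x-u\|.\tag{3.4}$$
Hence $|1-\mu|\le\|\nu(x)-\mu\nu(u)\|\le2\|x-u\|/\lambda$. Therefore $\|\nu(x)-\nu(u)\|\le4\|x-u\|/\lambda$.

Let $\Pi$ be the orthogonal projection onto $\nu(u)^\perp$. By (3.4),
$$\big\|\Pi\big(x-u-\lambda(\nu(x)-\nu(u))\big)\big\|\le\|x-u\|.$$
Put $x=u+tv$, divide by $|t|$ and let $t\to0$. Since $\nu'\perp\nu$, we get $\|\Pi v-\lambda\nu'\|\le\|v\|$. Squaring gives (3.3). ☐

**Theorem 3.1.** *Let $T$ be HQN on a convex set $U\subset B(x_0,r)$. Suppose that $\|x-Tx\|\ge\lambda$ on $U$, where $0<r\le\lambda$. Define*
$$Gx=\exp\left(\frac{\langle\nu(x),x-x_0\rangle-r}{\lambda}\right)\nu(x).$$
*Then*
$$\langle Gx-Gy,x-y\rangle\ge\frac{\lambda^2-r^2}{2\lambda}\|Gx-Gy\|^2,\quad\text{for all }x,y\in U.\tag{3.5}$$
*In particular, $G$ is monotone. If $r<\lambda$, then $N=I-(\lambda-r^2/\lambda)G$ is nonexpansive and equivalent to $T$ on $U$, and*
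$$(\lambda-r^2/\lambda)e^{-2r/\lambda}\le\|x-Nx\|\le\lambda,\quad\text{for all }x\in U.\tag{3.6}$$

*Proof.* Put $v=x-y$ and $x(t)=y+tv$ for $t\in[0,1]$. Along this segment, set
$$s=\langle\nu,v\rangle,\qquad p=\langle\nu,x(t)-x_0\rangle,\qquad g=e^{(p-r)/\lambda}\in[e^{-2r/\lambda},1].$$
These functions are Lipschitz by Lemma 3.2. Almost everywhere,
$$|p'-s|=|\langle\nu',x(t)-x_0\rangle|\le r\|\nu'\|,\qquad G'=\frac g\lambda(\lambda\nu'+p'\nu).$$
Using (3.3) and $\nu'\perp\nu$, we obtain
$$\begin{aligned}
\langle G',v\rangle&\ge\frac g{2\lambda}\left(\lambda^2\|\nu'\|^2-s^2+2sp'\right)\\
&=\frac g{2\lambda}\left(\lambda^2\|\nu'\|^2+(p')^2-(p'-s)^2\right)\\
&\ge\frac g{2\lambda}\left(1-\frac{r^2}{\lambda^2}\right)\left(\lambda^2\|\nu'\|^2+(p')^2\right)
=\frac{\lambda^2-r^2}{2\lambda g}\|G'\|^2.
\end{aligned}$$
Since $g\le1$, integration and the Cauchy–Schwarz inequality give (3.5). With $\kappa=\lambda-r^2/\lambda$, it follows that
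$$\|Nx-Ny\|^2=\|x-y\|^2-2\kappa\langle Gx-Gy,x-y\rangle+\kappa^2\|Gx-Gy\|^2\le\|x-y\|^2.$$
The bounds on $g$ give (3.6). ☐

For $S=P_K$, we can now say exactly when (1.2) holds locally for all $K$ and $\sigma$.

**Corollary 3.2.** *Let $T:H\to H$ be continuous at $x_0$, with $Tx_0\ne x_0$. The following are equivalent.*

(a) *For each $\sigma\in(0,1)$, $T_\sigma$ is HQN on some neighbourhood of $x_0$.*

(b) *For each $\sigma\in(0,1)$, there are a neighbourhood $U$ of $x_0$, a nonexpansive $N:U\to H$ and a function $c:U\to(0,1]$ such that $T_\sigma=I-c(I-N)$ on $U$.*

*Proof.* Nonexpansive mappings are HQN, so (b) implies (a) by Lemma 3.1.

Assume (a). Given $\sigma$, choose $\sigma'\in(0,\sigma)$ and $\lambda$ with
$$(1-\sigma)\|Ax_0\|<\lambda<(1-\sigma')\|Ax_0\|.$$
For small $r$, Theorem 3.1 applies to $T_{\sigma'}$ on $B(x_0,r)$. The lower bound in (3.6) tends to $\lambda$ as $r\to0$. So, for small $r$, we have $\|x-Nx\|\ge\|x-T_\sigma x\|$ on this ball, which gives (b). ☐

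We next show that the radius in Theorem 3.1 cannot be enlarged. The construction uses a monotone mapping that degenerates only along the tangents of one closed curve.

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, and write $x=(y_1,y_2,z)$ and $v=(w_1,w_2,\zeta)$. Put
$$D=B(0,\sqrt2),\quad \mathbf e=(0,0,1),\quad Jx=(iy_1,\tfrac i2y_2,0),\quad\gamma(\theta)=(e^{i\theta},e^{2i\theta},0).$$
The linear map $J$ is skew, the curve $\gamma$ lies on the boundary of $D$, and
$$\|\gamma'\|^2=5,\qquad\|J\gamma'\|^2=2,\qquad\langle J\gamma,\gamma'\rangle=2.\tag{3.7}$$

**Lemma 3.3.** *There are a Lipschitz mapping $M:\mathbb R^5\to\mathbb R^5$ and a continuous function $q(x,v)\ge0$, defined for $x\in\mathbb R^5$ and $\|v\|=1$, such that:*

(a) *$\langle M(u+\eta v)-Mu,v\rangle\ge\eta\int_0^1q(u+s\eta v,v)\,ds$ for all $u$, all unit $v$ and all $\eta>0$;*

(b) *$q(x,v)\ge1/2$ for $x\notin2D$;*

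(c) *$q(x,v)=0$ only if $x=\gamma(\theta)$ and $v=\pm\gamma'(\theta)/\sqrt5$ for some $\theta$;*

(d) *$M\gamma(\theta)=(20e^{i\theta},-5e^{2i\theta},0)$.*

*Proof.* Put $a=y_2-y_1^2$ and $b=w_2-2y_1w_1$, and define
$$m(x)=\left(12y_1+8\bar y_1y_2+\tfrac14|a|^2y_1,\;y_2-6y_1^2,\;z\right).$$
Differentiation gives
$$\begin{aligned}
\langle m'(x)v,v\rangle={}&\zeta^2+|b|^2+\tfrac14|a|^2|w_1|^2+\tfrac12\operatorname{Re}(\bar ab)\operatorname{Re}(\bar w_1y_1)\\
&+(12-4|y_1|^2)|w_1|^2+8\operatorname{Re}(\bar w_1^2y_2).
\end{aligned}\tag{3.8}$$
For $x\in D$, the fourth term has modulus at most
$$\tfrac1{\sqrt2}|a||b||w_1|\le\tfrac34|b|^2+\tfrac16|a|^2|w_1|^2.$$
Hence, on $D$,
$$\langle m'(x)v,v\rangle\ge\zeta^2+\tfrac14|b|^2+\left[\tfrac1{12}|a|^2+4(2-|y_1|^2-|y_2|^2)+4(1-|y_2|)^2\right]|w_1|^2\ge0.$$

Suppose that the left side vanishes, with $x\in D$ and $\|v\|=1$. Then $\zeta=b=0$, so $w_1\ne0$. It follows that $a=0$ and $|y_1|=|y_2|=1$, whence $z=0$ and $x=\gamma(\theta)$ for some $\theta$. Now (3.8) equals $16(\operatorname{Re}\bar w_1y_1)^2$, so $w_1\in i\mathbb Ry_1$. Together with $b=0$, this shows that $v$ is parallel to $\gamma'(\theta)$.

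Let $\tilde m$ be smooth, compactly supported and equal to $m$ near $D$. Set $\omega=0$ on $D$ and $\omega(x)=1-\sqrt2/\|x\|$ outside $D$. Since $\tilde m'$ is bounded and Lipschitz, there is $\Lambda>0$ with
$$\|\tilde m'(x)-m'(P_Dx)\|\le\Lambda\omega(x),\quad\text{for all }x.$$
Define
$$Mx=\tilde m(x)+(\Lambda+1)\omega(x)x,\qquad q(x,v)=\langle m'(P_Dx)v,v\rangle+\omega(x).$$
The mapping $x\mapsto\omega(x)x=x-P_Dx$ is Lipschitz. Off the boundary of $D$, its derivative is at least $\omega(x)I$, so $\langle M'(x)v,v\rangle\ge q(x,v)$ there. A line meets that boundary at most twice, and integration gives (a). Properties (b)–(d) follow from the definitions and the preceding paragraph. ☐

**Theorem 3.3.** *Let $\dim H\ge5$ and $r>\lambda>0$. There are Lipschitz, quasi-nonexpansive, HQN mappings $T_0,T_1:H\to H$, each moving every point of $B(0,r)$ by at least $\lambda$, such that:*

(i) *$I-T_0$ is monotone, but $T_0$ is not equivalent on $B(0,r)$ to any nonexpansive mapping;*

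(ii) *there is no function $c>0$ for which $c\,(I-T_1)$ is monotone on $B(0,r)$.*

*Proof.* By (3.1), the HQN property is preserved under dilations $x\mapsto kT(x/k)$ and under direct sums with the identity. So we may assume that $H=\mathbb R^5$ and $r=\sqrt2$.

Fix $\lambda<\lambda'<\ell<\sqrt2$ and put $\psi(z)=\max\{\ell+z,\lambda'\}$. For $j\in\{0,1\}$ and small $t>0$, let $T_j=I-A$, where
$$Ax=\psi(z)\mathbf e+t^2Jx+t^3Mx-jt^5x.$$
(In this proof, the subscript $j$ is a label and not a relaxation parameter.) The mapping $A$ is Lipschitz, and it is monotone when $j=0$. For small $t$, its last coordinate is at least $\lambda$ on $D$. For small $t$ and all sufficiently large $\|x\|$,
$$\langle Ax,x\rangle\ge(t^3/2-t^5)\|x\|^2-\ell\|x\|>0.$$
Thus $A$ has a zero by Brouwer's theorem, and $T_j$ is quasi-nonexpansive once it is HQN.

**Step 1.** *$T_j$ is HQN for all small $t$.*

Suppose not. Along a sequence $t\to0$, there are points $x\ne u$, depending on $t$, that violate (3.1). Write $x-u=\eta v$ with $\eta>0$ and $\|v\|=1$, and put
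$$\delta=\frac{Ax-Au}\eta,\qquad E=\frac{\langle Mx-Mu,v\rangle}\eta\ge0.$$
The increment of $\psi$ from $u$ to $x$ is $k\eta\zeta$ for some $k\in[0,1]$. Hence, with constants independent of $x$ and $u$,
$$\delta=k\zeta\mathbf e+t^2Jv+O(t^3),\qquad\langle\delta,v\rangle=k\zeta^2+t^3E-jt^5.$$
Since $Jv\perp\mathbf e$, Young's inequality gives
$$\|\delta\|^2=k^2\zeta^2+t^4\|Jv\|^2+O(t^3k|\zeta|)+O(t^5)\le2k\zeta^2+t^4\|Jv\|^2+O(t^5).$$
Therefore
$$\|v-\delta\|^2-1\le-2t^3E+t^4\|Jv\|^2+O(t^5).\tag{3.9}$$
The left side is positive, because $T_jx-T_ju=\eta(v-\delta)$ and $T_ju\in R_u$. Thus $E\to0$.

By Lemma 3.3 (a) and (b), at least half of the segment $[u,x]$ eventually lies in $2D$. So $u$ and $\eta$ are bounded, and we may assume that $u$, $\eta$ and $v$ converge. By (a) and (c), the limiting segment lies on $\gamma$. It is a single point, since $\gamma$ lies on a sphere. Hence, for some $\theta$,
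$$x,u\to\gamma(\theta),\qquad v\to\pm\gamma'(\theta)/\sqrt5.$$
The last coordinates of $x$ and $u$ tend to $0$, so eventually we may take $k=1$. Then
$$v-\delta=(v-\zeta\mathbf e)-t^2Jv+O(t^3),\qquad Au=(\ell+o(1))\mathbf e+t^2Ju+O(t^3).$$
Consequently, $\|Au\|\to\ell$ and $\langle v-\delta,Au\rangle=t^2\langle v,Ju\rangle+O(t^3)$.

The point of the line $u+\mathbb RAu$ nearest to $T_jx$ is $u-(1-s)Au$, where
$$s=\eta\langle v-\delta,Au\rangle/\|Au\|^2\to0.$$
This point eventually belongs to $R_u$. By (3.9) and (3.7),
$$\frac{\operatorname{dist}(T_jx,R_u)^2}{\eta^2}-1=\|v-\delta\|^2-1-\frac{\langle v-\delta,Au\rangle^2}{\|Au\|^2}\le t^4\left(\frac25-\frac4{5\ell^2}+o(1)\right).$$
The right side is eventually negative because $\ell^2<2$. This contradicts the choice of $x$ and $u$.

**Step 2.** *Proof of* (i).

Fix a small $t$ and put $a(\theta)=A\gamma(\theta)$. By (3.7) and Lemma 3.3 (d),
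$$\langle a,\gamma'\rangle=2t^2,\qquad\langle a',\gamma'\rangle=t^3(20-5\cdot4)-5jt^5=-5jt^5.\tag{3.10}$$
Let $j=0$, and suppose that $I-cA$ is nonexpansive on $D$ for some function $c>0$. Along $\gamma$, the functions $ca$ and $c=\|ca\|/\|a\|$ are Lipschitz and periodic. Also, $\|\gamma'-(ca)'\|\le\|\gamma'\|$ almost everywhere. By (3.10),
$$\|(ca)'\|^2\le2\langle(ca)',\gamma'\rangle=4t^2c'.$$
Integration over a period shows that $ca$ is constant. But its first coordinate is $c\,(it^2+20t^3)e^{i\theta}$ with $c>0$, which is not constant.

**Step 3.** *Proof of* (ii).

Let $j=1$. For an integer $p\geq 1$, put $\epsilon=2\pi/p$ and $x_k=\gamma(k\epsilon)$. The isometry $(y_1,y_2,z)\mapsto(e^{i\epsilon}y_1,e^{2i\epsilon}y_2,z)$ sends $x_k$ to $x_{k+1}$ and $Ax_k$ to $Ax_{k+1}$. So the numbers
$$\alpha=\langle Ax_k,x_{k+1}-x_k\rangle,\qquad\beta=\langle Ax_{k+1},x_{k+1}-x_k\rangle$$
do not depend on $k$. By (3.10),
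$$\alpha=2t^2\epsilon+o(\epsilon),\qquad\beta-\alpha=-5t^5\epsilon^2+o(\epsilon^2).$$
Thus $0<\beta<\alpha$ for large $p$. If $cA$ were monotone on $D$, we would have $c(x_{k+1})\beta\ge c(x_k)\alpha$, and hence $c(x_{k+1})>c(x_k)$ for all $k$. This is impossible because $x_p=x_0$. ☐

**Remark 3.1.** In dimension at least five, the condition $r\le\lambda$ is therefore exact for monotone rescaling. For equivalence to a nonexpansive mapping, we leave the endpoint $r=\lambda$ undecided. We also do not determine the best radius in lower dimensions.

The obstruction above is a closed curve along which $\langle A\gamma,\gamma'\rangle>0$. Gradients admit no such curve, and for them the conclusion extends to large sets that may contain fixed points.

**Theorem 3.4.** *Let $f\in C^1(\mathbb R^d)$ have bounded sublevel sets, let $\tau:\mathbb R^d\to(0,\infty)$ be continuous, and suppose that $T=I-\tau\nabla f$ is HQN. Then:*

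(i) *on every ball, $T$ is equivalent to a nonexpansive mapping;*

(ii) *if $f\in C^2(\mathbb R^d)$, then $\varphi\circ f$ is convex for some strictly increasing $C^1$ function $\varphi$ on the range of $f$.*

*Proof.* We may assume that $\min f=0$. The critical set of $f$ is $Fix(T)$, which is convex by Lemma 2.1 (i). So $f$ is constant on it, and $Fix(T)=\{f=0\}$.

Off this set, we apply Lemma 3.2 on small balls. It shows that $\nu$ is locally Lipschitz. By continuity of $A$, it also shows that (3.3) holds at $x$ with $\lambda=\|Ax\|$.

(i) Let the given ball lie in $X=\{f\le b\}$, where $b>0$. For $t\in[0,b]$, put
$$\kappa(t)=\min_{x\in X}\Big(\|Ax\|\min\{1,\|\nabla f(x)\|\}+|t-f(x)|\Big).$$
This function is $1$-Lipschitz, vanishes at $0$ and is positive elsewhere. For $t\in(0,b]$, let
$$\phi(t)=\epsilon\exp\left(-\int_t^b\frac{ds}{\kappa(s)}\right).$$
Then $\phi'=\phi/\kappa$ is nondecreasing, since its logarithmic derivative is $(1-\kappa')/\kappa\ge0$ almost everywhere. Choose $\epsilon>0$ so small that $\phi'\le1$ and $\phi'\max_X\|\nabla f\|\le1$. In particular, $\phi\le\kappa$.

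Define $G=\phi(f)\nu$ off $Fix(T)$ and $G=0$ on $Fix(T)$. Then $G$ is continuous on $X$. Off $Fix(T)$, put $\rho=\phi'(f)\|\nabla f\|$. The definition of $\kappa$ gives
$$\phi(f)\le\lambda,\qquad\phi(f)/\lambda\le\rho\le1.$$
Along a segment of the ball with direction $v$, put $s=\langle\nu,v\rangle$. Almost everywhere off $Fix(T)$, we have $G'=\phi\nu'+\rho s\nu$, and (3.3) yields
$$2\langle G',v\rangle\ge\phi\lambda\|\nu'\|^2+(2\rho-\phi/\lambda)s^2\ge\phi^2\|\nu'\|^2+\rho^2s^2=\|G'\|^2.$$
Thus $\|v-G'\|\le\|v\|$ there. The segment meets $Fix(T)$ in a possibly empty interval, on which $G=0$. Adding the estimates over at most three pieces shows that $I-G$ is nonexpansive on the ball.

(ii) At a noncritical point, $\nu'=\Pi\nabla^2f\,v/\|\nabla f\|$, where $\Pi$ projects onto $\nu^\perp$. Apply (3.3) with $\lambda=\tau\|\nabla f\|$ and $v=w+2s\nu$, where $w\perp\nu$. This gives
$$\langle\nabla^2f\,w,w\rangle+2s\langle\nabla^2f\,\nu,w\rangle\ge-2s^2/\tau.$$
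Hence
$$\langle\nabla^2f\,(w+s\nu),w+s\nu\rangle\ge-(2/\tau+\|\nabla^2f\|)s^2.$$
The sets $\{a\le f\le b\}$ with $a>0$ are compact and contain no critical point. So there is a continuous $k:(0,\infty)\to(0,\infty)$ such that
$$k(f)\|\nabla f\|^2\ge2/\tau+\|\nabla^2f\|\quad\text{on }\{f>0\}.$$
Put $\varphi(t)=\int_0^t\exp\left(\int_1^sk\right)ds$. Then $\varphi\circ f$ is $C^1$, has positive semidefinite Hessian on $\{f>0\}$, and has zero gradient on the convex set $\{f=0\}$. Its derivative along every line is therefore nondecreasing. ☐

We close this section by returning to the split problem. The next lemma requires no continuity of $T$.

**Lemma 3.4.** *Let $T:H\to H$ be HQN. If $I-T$ is demiclosed at $0$, then so is $I-P_KT$ for every $K$. The demiclosedness of $I-T$ is automatic when $I-T$ is monotone and $Fix(T)\ne\emptyset$.*

*Proof.* Let $x_n\rightharpoonup x$ and $x_n-P_KTx_n\to0$. Then $x\in K$, and we may assume that $Ax\ne0$. By demiclosedness, $\|Ax_n\|\ge\lambda$ for some $\lambda>0$ and all large $n$. Applying (2.1) to $Tx_n$ and dividing by $\|Ax_n\|$, we get
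$$\liminf_{n\to\infty}\langle\nu(x_n),k-x_n\rangle\ge0,\quad\text{for all }k\in K.\tag{3.11}$$
The point $x_n-\lambda\nu(x_n)$ lies within $\|x_n-x\|$ of $R_x$. By (3.2), this means that
$$\lambda^2+2\lambda\langle\nu(x_n),x-x_n\rangle\le\big(\lambda\langle\nu(x_n),\nu(x)\rangle-\langle\nu(x),x_n-x\rangle\big)_+^2.$$
The left side has lower limit at least $\lambda^2$ by (3.11), and $\langle\nu(x),x_n-x\rangle\to0$. Hence $\langle\nu(x_n),\nu(x)\rangle\to1$, that is, $\nu(x_n)\to\nu(x)$ in norm. Passing to the limit in (3.11) gives $x\in\Omega(T,K)$.

Now let $A$ be monotone, $Ap=0$, $x_n\rightharpoonup x$ and $Ax_n\to0$. Then $\langle Az,z-x\rangle\ge0$ for every $z$. For $z=x+s(p-x)$ with $0<s<1$, this and quasi-nonexpansiveness give
$$\|Az\|^2\le2\langle Az,z-p\rangle\le0.$$
Since $Fix(T)$ is closed, letting $s\to0$ gives $Ax=0$. ☐

Let $L:H\to H_2$ be a bounded linear operator into a Hilbert space. Let $W:H_2\to H_2$ be firmly nonexpansive, that is, cocoercive with $\beta=1$. An example is the generalized mixed equilibrium resolvent used in [12]. Put
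$$\Gamma=\{u\in\Omega(T,K):Lu\in Fix(W)\}.$$

**Algorithm 3.5. Initialization.** Choose $x_0,x_1\in H$, a contraction $h:H\to H$, $\alpha\in(0,1)$ and $\rho>0$ with $\rho\|L\|^2<2$. Take $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$, and take $\epsilon_n\ge0$ with $\epsilon_n\to0$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\beta_n\epsilon_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Compute $y_n=(1-\alpha)w_n+\alpha P_KTw_n$ and $v_n=y_n+\rho L^*(WLy_n-Ly_n)$.

**Step 3.** Put $x_{n+1}=\beta_nh(x_n)+(1-\beta_n)v_n$, increase $n$ by one and return to Step 1.

Given Lemma 3.4, convergence follows by the usual viscosity argument for quasi-nonexpansive mappings (compare Maingé [10]).

**Corollary 3.6.** *Let $T:H\to H$ be HQN, let $I-T$ be demiclosed at $0$, and let $\Gamma\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.5 converges strongly to the point $u=P_\Gamma h(u)$.*

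*Proof.* By Lemma 2.1 (i), $\Gamma$ is closed and convex, so $u$ is well defined. The HQN property and the firm nonexpansiveness of $I-W$ give $\|v_n-u\|^2\le\|w_n-u\|^2-d_n$, where
$$d_n=\alpha(1-\alpha)\|P_KTw_n-w_n\|^2+\rho(2-\rho\|L\|^2)\|WLy_n-Ly_n\|^2.$$
Let $c<1$ be the Lipschitz constant of $h$. Then
$$\|x_{n+1}-u\|\le(1-(1-c)\beta_n)\|x_n-u\|+\beta_n(\|h(u)-u\|+\epsilon_n),$$
so $\{x_n\}$ is bounded. With $a_n=\|x_n-u\|^2$, we obtain
$$\begin{aligned}
a_{n+1}&\le\beta_nc^2a_n+(1-\beta_n)\|v_n-u\|^2+2\beta_n\langle h(u)-u,x_{n+1}-u\rangle\\
&\le(1-(1-c^2)\beta_n)a_n-(1-\beta_n)d_n+\beta_n\big(2\langle h(u)-u,x_{n+1}-u\rangle+o(1)\big).
\end{aligned}$$
If $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$, then $d_{n_k}\to0$. Hence the distances from $x_{n_k+1}$ to $w_{n_k}$ and to $y_{n_k}$ tend to zero. By Lemmas 3.4 and 2.1 (ii), every weak cluster point of $\{x_{n_k+1}\}$ lies in $\Gamma$. So (2.1) gives
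$$\limsup_k\langle h(u)-u,x_{n_k+1}-u\rangle\le0,$$
and Lemma 2.2 completes the proof. ☐

## 4. Examples

**Example 4.1.** A continuous quasi-nonexpansive mapping with $I-T$ monotone need not have any HQN relaxation. On $\mathbb R^2$, let $T=I-\nabla f$ with $f(x)=\frac12\|x\|_{3/2}^2$. Then
$$\nabla f(x)=\|x\|_{3/2}^{1/2}\left(\operatorname{sgn}(x_1)|x_1|^{1/2},\ \operatorname{sgn}(x_2)|x_2|^{1/2}\right)$$
is continuous and monotone. Moreover,
$$\|\nabla f(x)\|^2=\|x\|_{3/2}\|x\|_1\le2\|x\|_{3/2}^2=2\langle\nabla f(x),x\rangle,$$
so $T$ is quasi-nonexpansive with $Fix(T)=\{0\}$.

For $K=\{x:x_1=1\}$, the solution of (1.1) is $u=(1,0)$. For $\sigma\in[0,1)$ and $0<s<(1-\sigma)^2/4$, the second coordinate of $P_KT_\sigma(1,s)$ is at most $s-(1-\sigma)\sqrt s<-s$. Thus (1.2) fails for $S=P_K$ at points arbitrarily close to $u$, for every such $\sigma$.

**Example 4.2.** The rescaling in Theorem 3.1 cannot be omitted. On $H\ne\{0\}$, let $Tx=x/2$ for $\|x\|\le1$ and $Tx=0$ otherwise. Then $T=I-c(I-N)$ with $N=0$ and $c(x)\in\{1/2,1\}$, so $T$ is HQN. It is discontinuous on the unit sphere, so no $T_\sigma$ with $\sigma<1$ is nonexpansive near a point of that sphere.

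The mapping $I-T$ is monotone, being a selection of the subdifferential of $\frac14\|x\|^2+\frac14(\|x\|^2-1)_+$. Hence Corollary 3.6 applies to $T$ whenever $\Gamma\neq\emptyset$. It applies likewise to the continuous mapping $T_1$ on $\mathbb R^5$ from Theorem 3.3, although no positive rescaling of $I-T_1$ is monotone.
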